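Claude

*Autonomous unpublished manuscript*

RESEARCH ARTICLE

# Convex quadratic minimax optimization to high accuracy in $\tilde O(m^{1/3})$ rounds of linear systems, with nearly matching oracle lower bounds

## Abstract

We study constrained minimax problems defined by $m$ convex quadratic functions of $n$ variables. The sum of the Hessians is assumed positive definite, and a scale bound is assumed known. Work is counted in rounds. A round solves $O(m)$ linear systems with one coefficient matrix, a nonnegative combination of the Hessians and the identity, and multiplies the solutions by the Hessians. Path-following methods reach accuracy $\varepsilon$ in $O(\sqrt m\log(m/\varepsilon))$ rounds. We give a deterministic algorithm that uses $m^{1/3}\log^{O(1)}(m/\varepsilon)$ rounds, together with auxiliary convex problems in $O(m)$ variables. No constraint qualification is needed. For dense problems with $m=n$, a randomized implementation takes $\tilde O(n^{10/3})$ arithmetic operations, against $\tilde O(n^{7/2})$ for path following. In sufficiently high dimension the exponent $1/3$ is optimal, both for deterministic methods with exact rounds and for randomized methods whose rounds may have polynomially small errors.

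## Introduction

We consider the inequality constrained minimax problem

$$
\min_{x\in\mathbb R^n}\ F(x)=\max_{i\in\mathcal I_1}f_i(x)\qquad \text{s.t.}\quad f_i(x)\le 0,\ i\in\mathcal I_2, \tag{1}
$$

where $\mathcal I_1=\{1,\dots,l\}$, $\mathcal I_2=\{l+1,\dots,m\}$, $m\ge2$, and

$$
f_i(x)=x^TQ_ix+c_i^Tx+b_i,\qquad Q_i\succeq0 .
$$

Every convex quadratically constrained quadratic program has this form. With an extra variable $t$, the problem becomes

$$
\min\ t\qquad\text{s.t.}\quad f_i(x)\le t,\ i\in\mathcal I_1,\qquad f_i(x)\le0,\ i\in\mathcal I_2. \tag{2}
$$

Sequential quadratic programming (SQP) treats (2) by solving a quadratic program in each iteration. The QP-free method of Panier, Tits and Herskovits [1] uses linear systems that share a coefficient matrix instead. Su, Liu and Lu [2] gave a method of this kind for minimax problems and studied its asymptotic convergence. Sharing a matrix is attractive because further right-hand sides are cheap once it has been factorized. This suggests counting *rounds*, that is, batches of systems with a common matrix, and asking how many rounds the best method needs.

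Interior point methods give the classical answer. The methods of Jarre [3], Mehrotra and Sun [4], and Nesterov and Nemirovskii [5] take $O(\sqrt m\log(m/\varepsilon))$ Newton steps. A step costs $O(1)$ rounds, or $O((m+n)n^2)$ operations for dense data. We know of no earlier bound for (1) with a smaller power of $m$ and polylogarithmic dependence on $1/\varepsilon$.

Smaller powers are known at low accuracy. For $\ell_\infty$ regression, Christiano et al. [6] obtained the exponent $1/3$ in the case of flows, and Carmon et al. [7] obtained $\tilde O(m^{1/3}\varepsilon^{-2/3})$ solves by ball acceleration. Jambulapati, Liu and Sidford [8] replaced $m$ by $n$. The closest result is that of Manoj and Patel [9], who extend these bounds to a maximum of $m$ least squares objectives. All these bounds are polynomial in $1/\varepsilon$. For $\ell_p$ regression with fixed finite $p$, Adil et al. [10] reach high accuracy by iterative refinement.

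Lower bounds are known for ball oracles [7] and for evaluations of individual functions [11]. They do not apply to a method that can invert the Hessian of a Lagrangian.

In this paper we determine the power of $m$. Assume that $\sum_iQ_i\succ0$ and that the accuracy is measured against a known scale $V$ (Assumptions A1 and A2 below).

- If $\mathcal I_2=\emptyset$, then $O(m^{1/3}\log^{8/3}m\,\log(1/\varepsilon))$ rounds suffice. Constraints cost one more factor $\log(1/\varepsilon)$. Polynomially small errors in the rounds are tolerated (Theorem 4.1).
- A randomized implementation takes $\tilde O(m^{1/3}(m+n)^3)$ arithmetic operations (Theorem 4.2).
- For $\varepsilon=1/60$ and large $n$, a deterministic method needs $\Omega(m^{1/3})$ exact rounds (Theorem 5.1). A randomized method needs $\Omega(m^{1/3}/\log m)$ rounds if polynomially small errors may occur, even when it uses polynomially many matrices in parallel (Theorem 5.2).

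Here $\tilde O$ hides powers of $\log(m/\varepsilon)$.

The main idea is to separate the linear part of each slack from its quadratic part. During a long step from a well centered point, the normalized linear parts have sum $O(m)$, and their Euclidean norm can be of order $m$. They involve only $O(m)$ known directions, however, so they can be handled in a small problem. The square roots of the quadratic parts have Euclidean norm $O(\sqrt m)$. They are needed only up to an additive constant, because shortening the step absorbs such an error. Acceleration covers a distance $\sqrt m$ in about $(\sqrt m)^{2/3}$ steps.

For the acceleration we use Güler's proximal scheme [12] with the geometric schedule of Doikov [13]. The exponent $2/3$ is due to [7]. Smoothed norms and the stability of their Hessians are used in [9].

Section 2 describes the model and the algorithm. Section 3 shows that its steps can be carried out. Section 4 proves the upper bounds, and Section 5 proves the lower bounds. A conclusion follows.

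## Description of algorithm

### Preliminaries

The symbol $|\cdot|$ denotes the Euclidean or spectral norm. For $0<\varepsilon\le1/2$ and a solution $x^*$ of (1), we call $x$ an *$\varepsilon$-solution* if

$$
F(x)\le F(x^*)+\varepsilon V,\qquad f_i(x)\le\varepsilon V\quad(i\in\mathcal I_2).
$$

**Definition 2.1** A method knows $V$ and all $b_i,c_i$. In a *round* it chooses $w_0,\dots,w_m\ge0$ for which

$$
M=w_0I+\sum_{i=1}^m w_iQ_i
$$

is nonsingular, and at most $p$ vectors $q_j$. It receives the vectors $x_j=M^{-1}q_j$ and the products $Q_ix_j$. It has no other access to the $Q_i$, and other computation is not counted.

For $0\le\eta<1$, a round is *$\eta$-accurate* if its answer is exact for some symmetric matrices satisfying $(1-\eta)Q_i\preceq\tilde Q_i\preceq(1+\eta)Q_i$. These matrices may change from round to round.

We describe the algorithm for $\mathcal I_2=\emptyset$. Constraints are treated in Theorem 4.1. Add the affine function

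$$
f_0(x)=-3V-\frac1m\sum_{i=1}^mc_i^Tx,
$$

and put $Q_0=0$ and $\bar m=m+1$. In Sections 2–4, sums without limits run over $i=0,\dots,m$. Let $t^*=\min_x\max_{0\le i\le m}f_i(x)$.

For $X=(x,t)$, define the slacks $s_i(X)=t-f_i(x)$. A point $Y$ is *feasible* if all $s_i(Y)\ge0$, and $t_Y$ denotes its last coordinate.

**Definition 2.2** Let $\Delta>0$. The pair $(X,\Delta)$ is *centered* if all $\sigma_i=s_i(X)$ are positive, $t-t^*\le10\Delta$, and

$$
\sum\frac{s_i(Y)}{\sigma_i}\le3000\,\bar m\Big(1+\frac{t_Y-t^*}{\Delta}\Big)\quad\text{for every feasible }Y. \tag{3}
$$

Given such a pair, introduce $z=(d,\tau,u)\in\mathbb R^n\times\mathbb R\times\mathbb R^{\bar m}$ and define

$$
\ell_i(z)=1+\frac{\Delta\tau-\nabla f_i(x)^Td}{\sigma_i},\qquad v_i(z)=\frac{Q_i^{1/2}d}{\sqrt{\sigma_i}},
$$

$$
\rho_i(z)=\ell_i(z)-u_i^2,\qquad g_i(z)=\sqrt{\tfrac1{64}+|v_i(z)|^2}-u_i .
$$

The square roots $Q_i^{1/2}$ are never computed. For every $\theta$,

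$$
s_i\big(X+\theta(d,\Delta\tau)\big)/\sigma_i=1-\theta+\theta\ell_i-\theta^2|v_i|^2. \tag{4}
$$

We write $X(z)=X+\frac14(d,\Delta\tau)$.

Let $W=400\bar m$, $K=8\ln W$, $\pi(s)=\ln(1+e^s)$, and

$$
\psi(\rho)=\begin{cases}-\ln\rho,&\rho\ge1/W,\\ \ln W+1-W\rho,&\rho\le1/W.\end{cases}
$$

Each phase of the algorithm approximately minimizes $\Psi=\Gamma+P$, where

$$
\Gamma(z)=\bar m\tau+\sum\psi(\rho_i(z)),\qquad P(z)=W\sum\pi\big(K(g_i(z)-\tfrac14)\big). \tag{5}
$$

Both functions are convex, $\Gamma$ is $C^1$, and $P$ is smooth. If all $g_i(z)\le1/8$, then $P(z)\le\bar m$, because $\pi(s)\le e^s$.

We use the norm

$$
\|z\|^2=\sum|v_i(z)|^2+|u|^2+\tau^2+\frac1{\bar m}\sum(\ell_i(z)-1)^2 .
$$

Gradients and Hessians in $z$ refer to its inner product. The remaining parameters are

$$
R=10^6\sqrt{\bar m},\quad r=\frac1{1000K},\quad\gamma=(KR)^{-2/3},\quad N=\lceil\gamma^{-1}\ln(2R^2)\rceil,
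$$

$$
A_k=(1-\gamma)^{-k},\qquad\nu_k=1/(\gamma^2A_{k+1}).
$$

We have $2R^2\le A_N\le3(2R^2)^2$, $|\psi'|\le W$, $0\le\pi''\le\pi'\le1$ and $|\ell_i-1|\le\sqrt{\bar m}\|z\|$. So there is $B=m^{O(1)}$, depending only on $m$, with two properties:

- It bounds $A_N$, $\nu_k$ and $1/\nu_k$ for $k<N$.
- It bounds $\|\nabla\Gamma\|+\|\nabla P\|$ and $\|\nabla^2P\|$ on the ball $\|z\|\le20R$.

Fix $\delta=m^{-O(1)}$ so small that

$$
\delta\le r/4,\qquad2\delta\sqrt{1+B^2}\le1,\qquad B^2\delta+2R\delta/\gamma+\delta^2/\gamma^2\le R^2/(2N). \tag{6}
$$

For a point $y$ and $\nu>0$, let $\mathcal N(z)$ be the minimizer over $z'$ of

$$
\Gamma(z')+\langle\nabla P(z),z'-z\rangle+\tfrac12\langle\nabla^2P(z)(z'-z),z'-z\rangle+\tfrac\nu2\|z'-y\|^2. \tag{7}
$$

A *Newton step* replaces $z$ by a point within distance $\delta^2$ of $\mathcal N(z)$.

### Algorithm A

**Step 0** (Initialization.) Set $x=0$, $t=2V$ and $\Delta=V$.

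**Step 1** (New phase.) If $10\Delta\le\varepsilon V$, return $(x,t)$. Otherwise define $\Psi$ by (5), and set $z_0=\zeta_0=0$ and $k=0$.

**Step 2** (Extrapolation.) Set $y=(1-\gamma)z_k+\gamma\zeta_k$, $z=y$ and $\nu=8B/r$.

**Step 3** (Proximal point.)

Step 3.1 While $\nu>\nu_k$, choose $\tilde D\in[\|z-y\|+r,\ \|z-y\|+2r]$, set

$$
\nu:=\max\Big\{\nu_k,\ \frac{\nu}{1+r/(4\tilde D)}\Big\},
$$

and make one Newton step.

Step 3.2 Make $\lceil\log_2(1/\delta)\rceil$ further Newton steps.

**Step 4** (Inner update.) Set $z_{k+1}=z$, $\zeta_{k+1}=\zeta_k+(z-y)/\gamma$ and $k:=k+1$. If $k<N$, go to Step 2.

**Step 5** (Outer update.) Set $X:=X(z_N)$ and $\Delta:=7\Delta/8$. Go to Step 1.

**Remark 2.1** A round with $M=I$ gives all function values and gradients at $p$ points, so the model contains quasi-Newton methods such as [2]. If the Hessian of the Lagrangian is $2M$, an SQP or interior point step lies in the span of the vectors $M^{-1}\nabla f_i(x)$. Such a step takes two rounds.

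**Remark 2.2** Problem (7) keeps $\Gamma$ exactly. The affine parts of the functions therefore cost no rounds, and our results say nothing about iteration counts for linear programming.

## Implementation of algorithm

**Assumption A1** The matrix $Q_1+\dots+Q_m$ is positive definite.

**Assumption A2** Problem (1) has a solution $x^*$, and a number $V>0$ is known such that $F(x^*)\le V$, $|b_i|\le V$ and $|c_i^Tx^*|\le V$ for $1\le i\le m$.

**Remark 3.1** If a bound on $|x^*|$ is known, adding a ball constraint gives A1. Under A1 the minimum $t^*$ is attained and $\|\cdot\|$ is a norm.

**Lemma 3.1** The pair in Step 0 is centered. Moreover, $t^*\le F(x')$ for every $x'$ with $|c_i^Tx'|\le V$ for all $i\ge1$.

*Proof.* We have $f_0+\frac1m\sum_{i\ge1}f_i\ge-4V$ everywhere, and $f_i(0)\le V$. Hence $-2V\le t^*\le V$ and $\sigma_i\ge V$. For feasible $Y$,

$$
\sum s_i(Y)\le m\Big(s_0(Y)+\frac1m\sum_{i\ge1}s_i(Y)\Big)\le m(2t_Y+4V)\le m\big(6V+2(t_Y-t^*)\big).
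$$

This gives (3). The last claim follows from $f_0(x')\le-2V\le F(x')$. ∎

**Lemma 3.2** Let $(X,\Delta)$ be centered. Every $z$ with $\Psi(z)\le2\bar m$ satisfies

$$
\|z\|\le R,\qquad\tau\ge-40,\qquad\Psi(z)\ge-52\bar m,\qquad \frac{s_i(X(z))}{\sigma_i}\ge\max\Big\{\frac12,\frac{\ell_i}8\Big\}.
$$

Also $\Psi(0)\le\bar m$. Hence $\Psi$ has a minimizer $z^\circ$, and $\Psi(0)-\Psi(z^\circ)\le R^2$.

*Proof.* Let $\Omega=\{z:\ g_i\le\frac12,\ \rho_i\ge-\frac14\text{ for all }i\}$. At $z=0$ we have $g_i=\frac18$ and $\rho_i=1$. So $0$ is interior to $\Omega$ and $\Psi(0)\le\bar m$.

Let $z\in\Omega$. Then

$$
u_i^2\le\ell_i+\tfrac14,\qquad|v_i|^2\le(u_i+\tfrac12)^2\le2\ell_i+1. \tag{8}
$$

By (4),

$$
s_i(X(z))/\sigma_i\ge\tfrac{11}{16}+\tfrac18\ell_i\ge\max\{\tfrac12,\tfrac18\ell_i\}.
$$

Thus $X(z)$ is feasible. It follows that $t+\Delta\tau/4\ge t^*$, so $\tau\ge-40$. Applying (3) to $X(z)$ gives

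$$
\sum\rho_i\le\sum\ell_i\le6000\,\bar m(44+\tau). \tag{9}
$$

The function $\bar\psi(\rho)=\psi(\rho)+\rho/12000+\ln12000$ is positive. By (9),

$$
\Psi(z)+52\bar m\ \ge\ \tfrac12\bar m(\tau+40)+\sum\bar\psi(\rho_i)+P(z), \tag{10}
$$

and every term on the right is nonnegative.

On the boundary of $\Omega$, either some $g_i=\frac12$ and $P\ge W$, or some $\rho_i=-\frac14$ and $\bar\psi(\rho_i)\ge W/4$. In both cases (10) gives $\Psi>2\bar m$. The convex set $\{\Psi\le2\bar m\}$ contains $0$, so it lies in $\Omega$.

On this set (10) gives $\tau\le68$, and (9) gives $\sum\ell_i\le672000\,\bar m$. Now (8) and the inequality $\sum(\ell_i-1)^2\le(\sum(\ell_i+\frac32))^2$ yield $\|z\|\le R$. ∎

**Lemma 3.3** If $(X,\Delta)$ is centered and $\Psi(\hat z)\le\Psi(z^\circ)+1$, then $(X(\hat z),7\Delta/8)$ is centered.

*Proof.* Lemma 3.2 applies to $z^\circ$ and $\hat z$. Mark values at these points by $\circ$ and a hat. Put $\lambda_i=-\psi'(\rho_i^\circ)>0$, so that $\lambda_i\rho_i^\circ\le1$. The function

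$$
\Lambda(z)=\bar m\tau-\sum\lambda_i\rho_i(z)+P(z)
$$

is convex and has zero gradient at $z^\circ$. Hence $z^\circ$ minimizes it.

Write a feasible point as $Y=X+(d,\Delta\tau_Y)$, and take $u_i=|v_i|$. At the resulting $z$ we have $\rho_i=s_i(Y)/\sigma_i$ and $g_i\le\frac18$. The inequality $\Lambda(z^\circ)\le\Lambda(z)$ therefore gives

$$
\sum\lambda_i\frac{s_i(Y)}{\sigma_i}+P(z^\circ)+\bar m\tau^\circ\le\bar m(2+\tau_Y). \tag{11}
$$

For $Y=X$ we obtain $\sum\lambda_i\le42\bar m<W/8$. Consequently $\rho_i^\circ=1/\lambda_i>8/W$.

Next, $\Psi=\Lambda+\sum(\psi(\rho_i)+\lambda_i\rho_i)$, and $z^\circ$ minimizes $\Lambda$ and each summand. So at $\hat z$ each summand exceeds its minimum by at most $1$. As a function of $\rho_i$ the summand is convex. Its excess is $\ln8-\frac78>1$ at $\rho_i^\circ/8$, and $3-\ln4>1$ at $4\rho_i^\circ$. Therefore

$$
\rho_i^\circ/8\le\hat\rho_i\le4\rho_i^\circ. \tag{12}
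$$

Let $a=(t-t^*)/\Delta\le10$. Use (12), and (11) for an optimal $Y$, for which $\tau_Y=-a$:

$$
\bar m\hat\tau\le1+\bar m\tau^\circ+P(z^\circ)+\bar m\ln4\le\bar m(5-a).
$$

The new gap is thus $\Delta(a+\hat\tau/4)\le\Delta(3a+5)/4\le10\cdot7\Delta/8$.

The new slacks satisfy $\sigma_i'/\sigma_i\ge\hat\rho_i/8\ge1/(64\lambda_i)$. By (11),

$$
\sum s_i(Y)/\sigma_i'\le64\,\bar m\big(42+(t_Y-t^*)/\Delta\big),
$$

which implies (3) for the new pair. ∎

**Lemma 3.4** If $\|z'-z\|\le r$, then $0.99\,\nabla^2P(z)\preceq\nabla^2P(z')\preceq1.01\,\nabla^2P(z)$.

*Proof.* Fix $i$ and write $g=g_i=\omega-u_i$, where $\omega=(\frac1{64}+|v_i|^2)^{1/2}\ge\frac18$. Take directions $\xi$ and $\chi$ with $\|\chi\|=1$. Differentiation gives $|Dg[\chi]|\le\sqrt2$, $|D\omega[\xi]|\le|v_i(\xi)|$, and

$$
\frac{|v_i(\xi)|^2}{64\omega^3}\le D^2g[\xi,\xi]\le\frac{|v_i(\xi)|^2}{\omega},
$$

$$
D^3g[\xi,\xi,\chi]=-\frac{2D\omega[\xi]\,D^2g[\xi,\chi]+D^2g[\xi,\xi]\,D\omega[\chi]}{\omega}.
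$$

By Cauchy–Schwarz, $|D^2g[\xi,\chi]|\le(D^2g[\xi,\xi]/\omega)^{1/2}$. It follows that $|D^3g[\xi,\xi,\chi]|\le24D^2g[\xi,\xi]$.

The second derivative of $\pi(K(g-\frac14))$ along $\xi$ is $T_1+T_2$, where

$$
T_1=\pi''K^2Dg[\xi]^2,\qquad T_2=\pi'KD^2g[\xi,\xi].
$$

Its derivative along $\chi$ is

$$
\pi'''K^3Dg[\xi]^2Dg[\chi]+\pi''K^2D^2g[\xi,\xi]Dg[\chi]+2\pi''K^2Dg[\xi]D^2g[\xi,\chi]+\pi'KD^3g[\xi,\xi,\chi].
$$

We have $|\pi'''|\le\pi''\le\pi'$ and $K\ge8$. So the four terms are bounded in absolute value by $\sqrt2KT_1$, $\sqrt2KT_2$, $2K\sqrt{T_1T_2}$ and $3KT_2$.

Summing over $i$ gives $|D^3P[\xi,\xi,\chi]|\le6KD^2P[\xi,\xi]$. Integration along the segment shows that $D^2P[\xi,\xi]$ changes by a factor between $e^{-0.006}$ and $e^{0.006}$. ∎

**Theorem 3.1** Let $X$ arise from Step 0 by $O(\log(1/\varepsilon))$ updates as in Lemma 3.3. Suppose that $y$, $z$ and $\mathcal N(z)$ have norm at most $10R$, and that $1/B\le\nu\le8B/r$. Then $\tilde D$ and a Newton step can be computed in two rounds with $p=2m+3$. This remains true for $\eta$-accurate rounds with $\eta\le(\varepsilon/m)^{C}$, where $C$ is an absolute constant.

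*Proof.* Let $d$ and $d_y$ be the first components of $z$ and $y$. The first round computes $Q_ix$, $Q_id$ and $Q_id_y$. These give the $\sigma_i$ and $\|z-y\|$.

Let $\omega_i$ be as in Lemma 3.4. For a direction $\xi$ with first component $\xi_d$,

$$
D\omega_i[\xi]=\frac{\xi_d^TQ_id}{\sigma_i\omega_i},\qquad D^2g_i[\xi,\xi]=\frac{\xi_d^TQ_i\xi_d}{\sigma_i\omega_i}-\frac{D\omega_i[\xi]^2}{\omega_i}.
$$

Write $\pi_i'=\pi'(K(g_i(z)-\frac14))$. Then (7) has the form

$$
d'^TMd'+\varphi(G^Td',\tau',u'),\qquad M=\sum\frac{\nu+WK\pi_i'/\omega_i}{2\sigma_i}\,Q_i\succ0. \tag{13}
$$

Here $\varphi$ is known, and the columns of $G$ are the vectors $\nabla f_i(x)$, the vectors $Q_id$, and $\sum Q_id_y/\sigma_i$.

For fixed $G^Td'$, the minimizer of $d'^TMd'$ lies in the range of $M^{-1}G$. The second round computes $M^{-1}G$. What remains is an explicit convex problem in $O(m)$ variables.

Now let the rounds be $\eta$-accurate, and put $|a|_i=(a^TQ_ia/\sigma_i)^{1/2}$. By Lemma 3.2, a phase moves $x$ by at most $R$ in $|\cdot|_i$ and at most halves $\sigma_i$. Since $x$ starts at $0$, we have $|x|_i\le(m/\varepsilon)^{O(1)}$. Moreover,

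$$
|a^T(\tilde Q_i-Q_i)a'|\le\eta\,\sigma_i|a|_i|a'|_i\quad\text{for all }a,a'.
$$

So $\sigma_i$ is computed with relative error $\eta(m/\varepsilon)^{O(1)}$. The same bound holds for the errors in $\omega_i$ and $\|z-y\|^2$. Measured in $\|\cdot\|$, it also holds for the errors in the forms $\ell_i$, $D\omega_i$, $\langle y,\cdot\rangle$ and $|v_i(\cdot)|^2$. On the ball $\|z'\|\le20R$, expression (7) depends on these quantities with Lipschitz constant $m^{O(1)}$.

Form (13) from the computed data and the matrix $\tilde M$ actually used in the second round. The result differs from (7) by at most $\eta(m/\varepsilon)^{O(1)}$ on that ball. It is convex for small $\eta$, since the perturbed $\ell_i$ are affine and the quadratic part of (7) is $\nu$-strongly convex. As above, the second round determines its minimizer. By strong convexity of (7), this minimizer is within $\delta^2$ of $\mathcal N(z)$ when $C$ is large. ∎

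## Convergence of algorithm

Fix a centered pair. For the point $y$ of Step 2, let

$$
z(\nu)=\operatorname*{argmin}_{z'}\ \Psi(z')+\tfrac\nu2\|z'-y\|^2,\qquad D_k=\|z(\nu_k)-y\|.
$$

**Lemma 4.1** Suppose that $y$ and $z(\nu_k)$ have norm at most $3R$. Then Step 3 makes $O((1+KD_k)\log m)$ Newton steps and ends with $\|z-z(\nu_k)\|\le\delta$. All points $z$ and $\mathcal N(z)$ that occur have norm at most $10R$.

*Proof.* The distance $\|z(\nu)-y\|$ is nonincreasing in $\nu$. So $\|z(\nu)\|\le9R$ for $\nu\ge\nu_k$. Define

$$
\|\xi\|_\nu^2=\|\xi\|^2+\nu^{-1}\langle\nabla^2P(z(\nu))\xi,\xi\rangle .
$$

We first study one Newton step. Let $e=z-z(\nu)$ with $\|e\|_\nu\le r$, and let $e^+=\mathcal N(z)-z(\nu)$. Put $H=\nabla^2P(z)$, and let $\bar H$ be the mean of $\nabla^2P$ on the segment from $z(\nu)$ to $z$. Subtracting the two optimality conditions and using the monotonicity of $\nabla\Gamma$ gives

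$$
\langle(H+\nu I)e^+,e^+\rangle\le\langle(H-\bar H)e,e^+\rangle .
$$

By Lemma 3.4, $0.99\|e^+\|_\nu^2\le0.02\|e\|_\nu\|e^+\|_\nu$. Together with (6), this shows that the computed point satisfies

$$
\|z_{\rm new}-z(\nu)\|_\nu\le\|e\|_\nu/40+\delta/2. \tag{14}
$$

We claim that $\|z-z(\nu)\|_\nu\le r/4$ before and after each pass of Step 3.1. Initially $\|y-z(\nu)\|\le\|\nabla\Psi(y)\|/\nu\le r/8$ and $\|\cdot\|_\nu\le\sqrt2\|\cdot\|$, so the claim holds.

Suppose that a pass changes $\nu$ to $\nu'$, and put $e=z(\nu')-z(\nu)$. The optimality conditions give

$$
\nabla\Psi(z(\nu'))-\nabla\Psi(z(\nu))+\nu'e=(\nu-\nu')(z(\nu)-y).
$$

The right side has norm at most $\nu'r/4$, because $\tilde D\ge\|z(\nu)-y\|$. Take the inner product with $e$. Monotonicity first gives $\|e\|\le r/4$. Lemma 3.4 then gives $0.99\|e\|_{\nu'}^2\le(r/4)\|e\|$, so $\|e\|_{\nu'}\le r/3$.

Since $\nu/\nu'\le5/4$, Lemma 3.4 also gives $\|\cdot\|_{\nu'}\le2\|\cdot\|_\nu$. Hence $\|z-z(\nu')\|_{\nu'}\le r/2+r/3\le r$, and (14) restores the claim.

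Finally, $\tilde D\le D_k+3r$. So Step 3.1 has $O((1+D_k/r)\log m)$ passes. By (14), Step 3.2 reduces the error to $\delta$. All points considered are within $r$ of some $z(\nu)$, so their norms are at most $10R$. ∎

**Lemma 4.2** A phase that starts from a centered pair makes $O(m^{1/3}\log^{8/3}m)$ Newton steps and ends with $\Psi(z_N)\le\Psi(z^\circ)+1$.

*Proof.* Put

$$
E_k=A_k\big(\Psi(z_k)-\Psi(z^\circ)\big)+\tfrac12\|\zeta_k-z^\circ\|^2 .
$$

We prove by induction that $\|z_k\|\le3R$ and $E_k\le\frac32R^2+kR^2/(2N)$. Lemma 3.2 gives the case $k=0$. The bound on $E_k$ implies $\|\zeta_k\|\le3R$, and hence $\|y\|\le3R$.

Let $z^+=z(\nu_k)$, $\zeta^+=\zeta_k+(z^+-y)/\gamma$ and $c=(1-\gamma)z_k+\gamma z^\circ$. Strong convexity of the proximal objective gives

$$
\Psi(z^+)+\tfrac{\nu_k}2D_k^2+\tfrac{\nu_k}2\|c-z^+\|^2\le\Psi(c)+\tfrac{\nu_k}2\|c-y\|^2 .
$$

Here $c-y=\gamma(z^\circ-\zeta_k)$ and $c-z^+=\gamma(z^\circ-\zeta^+)$. Bound $\Psi(c)$ by convexity and multiply by $A_{k+1}$:

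$$
A_{k+1}\big(\Psi(z^+)-\Psi(z^\circ)\big)+\tfrac12\|\zeta^+-z^\circ\|^2+\frac{D_k^2}{2\gamma^2}\le E_k. \tag{15}
$$

Thus $\|\zeta^+-z^\circ\|\le2R$, and $z^+=(1-\gamma)z_k+\gamma\zeta^+$ has norm at most $3R$. Lemma 4.1 gives $\|z_{k+1}-z^+\|\le\delta$ and $\|\zeta_{k+1}-\zeta^+\|\le\delta/\gamma$. By (6) and (15),

$$
E_{k+1}+D_k^2/(2\gamma^2)\le E_k+R^2/(2N). \tag{16}
$$

Since $z_{k+1}=(1-\gamma)z_k+\gamma\zeta_{k+1}$, the induction is complete.

Now $E_N\le2R^2\le A_N$, which gives the stated accuracy. Summing (16) gives $\sum_kD_k^2\le4\gamma^2R^2$. As $KR=\gamma^{-3/2}$,

$$
\sum_kKD_k\le2\gamma KR\sqrt N=2\sqrt{N/\gamma}\le2N .
$$

By Lemma 4.1, the number of Newton steps is $O(N\log m)=O(m^{1/3}\log^{8/3}m)$. ∎

**Theorem 4.1** Assume A1 and A2. If $\mathcal I_2=\emptyset$, Algorithm A finds an $\varepsilon$-solution of (1) in

$$
O\big(m^{1/3}\log^{8/3}m\ \log(1/\varepsilon)\big)
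$$

rounds with $p=2m+3$. For general $\mathcal I_2$, a total of $O(\log(1/\varepsilon))$ calls of Algorithm A suffices. Both statements hold for $\eta$-accurate rounds with $\eta\le(\varepsilon/m)^C$, where $C$ is an absolute constant.

*Proof.* By Lemmas 3.1, 3.3 and 4.2, every phase starts from a centered pair. There are $O(\log(1/\varepsilon))$ phases, and Theorem 3.1 applies to every Newton step. At termination,

$$
F(x)\le t\le t^*+\varepsilon V\le F(x')+\varepsilon V \tag{17}
$$

for every $x'$ as in Lemma 3.1. Only A1 and $|b_i|\le V$ were used to obtain (17). Taking $x'=x^*$ proves the first statement.

In general, $F(x^*)\in[-2V,V]$. For a level $s$ in this interval, run Algorithm A on the functions $f_i-s$ $(i\in\mathcal I_1)$ and $f_i$ $(i\in\mathcal I_2)$, with scale $3V$ and accuracy $\varepsilon/6$. Accept $s$ if the returned $t$ is at most $\varepsilon V/2$.

By (17) with $x'=x^*$, every $s\ge F(x^*)$ is accepted. Bisection therefore finds an accepted level $s\le F(x^*)+\varepsilon V/2$ in $O(\log(1/\varepsilon))$ calls. The point returned for that level is an $\varepsilon$-solution. ∎

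For the operation count we use the cutting plane method of Lee, Sidford and Wong [14]. Given a convex function on a ball in $\mathbb R^k$, it finds with constant probability a point whose error is at most $\alpha$ times the variation of the function on the ball. It uses $O(k\log(k/\alpha))$ evaluations of the function and a subgradient, and $O(k^3\log^{O(1)}(k/\alpha))$ further operations.

**Theorem 4.2** Assume A1 and A2, and let the data be given explicitly. A randomized algorithm finds an $\varepsilon$-solution with probability at least $2/3$ in $\tilde O(m^{1/3}(m+n)^3)$ real arithmetic operations.

*Proof.* A Newton step needs three products with each $Q_i$, the matrices $M$ and $\sum Q_i/\sigma_i$, one factorization, and $M^{-1}G$. These cost $O(mn^2+n^3)$.

A $\|\cdot\|$-orthonormal basis of the reduced space, and the coefficients of (13) in that basis, cost $O((m+n)^3)$. After that, a value and a gradient cost $O(m^2)$.

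On the ball of radius $20R$, the reduced function has Lipschitz constant $m^{O(1)}$ and is $(1/B)$-strongly convex. So $\alpha=m^{-O(1)}$ gives distance $\delta^2$, at a cost of $\tilde O(m^3)$. Repeat the cutting plane method $O(\log(m/\varepsilon))$ times and keep the best point. A union bound over all Newton steps finishes the proof. ∎

## Worst-case test problems

Let $m\ge64$, $L=\lfloor m^{1/3}/4\rfloor$ and $\alpha=1/(32L)$. Take orthonormal vectors $e_1,\dots,e_{L+1}\in\mathbb R^n$. For $1\le k\le L$, take $i_k\in\{1,\dots,m\}$ and $\beta_k\in[0,1/m]$. With $\xi_k=e_k^Tx$ and $\mathcal I_2=\emptyset$, define

$$
f_i(x)=\alpha|x|^2+(1-\xi_1)^2+L^2\sum_{k:\,i_k=i}(\xi_{k+1}-\xi_k)^2+L^2\sum_{k=1}^L\beta_k(\xi_{k+1}+\xi_k)^2. \tag{18}
$$

The terms with index $k$ in the two sums form *link $k$*. The known data $b_i=1$ and $c_i=-2e_1$ do not depend on the links.

Distributing a chain among the functions is an idea from [11]. Choosing its directions adaptively or at random is standard [15, 16]. The additional difficulty here is that a linear solve can pass through the whole chain at once.

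**Lemma 5.1** Problem (18) satisfies A1 and A2 with $V=4$. If $|\xi_{L+1}|\le1/10$ or $|x|^2\ge8L$, then $x$ is not a $1/60$-solution.

*Proof.* At $\sum_ke_k$ we have $F\le\alpha(L+1)+4L^3/m\le1/8$. So $F(x^*)\le1/8$ and $|e_1^Tx^*|\le2$, which gives A2. A1 follows from $Q_i\succeq\alpha I$.

If $|\xi_{L+1}|\le1/10$, then

$$
0.9\le|1-\xi_1|+\sum_k|\xi_{k+1}-\xi_k|\le2\sqrt{F(x)} .
$$

If $|x|^2\ge8L$, then $F(x)\ge1/4$. In both cases $F(x)>1/5>1/8+V/60$. ∎

### Test problem 1

Here the links are chosen in response to the method.

**Theorem 5.1** Let $m\ge64$ and $n\ge(p+1)L+2$. For every deterministic method that uses fewer than $L$ exact rounds, there is a problem (18) on which it fails to return a $1/60$-solution.

*Proof.* We may assume that exactly $L-1$ rounds are used. Fix $e_1$. When the weights of round $k$ arrive, let $S=\sum_{i\ge1}w_i$ and make the following choices:

- $i_k$ minimizes $w_i$ over $1\le i\le m$.
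- $\beta_k=w_{i_k}/S\le1/m$, or $\beta_k=0$ if $S=0$.
- $e_{k+1}$ is orthogonal to $e_1,\dots,e_k$ and to all right-hand sides submitted so far.

Answer according to the problem that has only links $1,\dots,k$. After the method returns $x$, choose $e_{L+1}$ orthogonal to $x$, to all earlier $e_k$ and to all right-hand sides. Set $i_L=1$ and $\beta_L=0$.

We check that the answers are correct for the final problem. The matrix $M$ of round $k$ is tridiagonal on the span of the $e_j$, and is a multiple of $I$ on its orthogonal complement. Furthermore,

$$
e_{k+1}^TMe_k=L^2(S\beta_k-w_{i_k})=0 .
$$

Hence $U=\{e_{k+1},\dots,e_{L+1}\}^\perp$ is invariant under $M$. It contains the right-hand sides of round $k$, so it also contains the solutions. The matrices of links $k+1,\dots,L$ vanish on $U$. They therefore change neither the solutions nor the products.

The returned point has $\xi_{L+1}=0$, and Lemma 5.1 applies. ∎

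### Test problem 2

Now let all $\beta_k=0$. Choose the $i_k$ independently and uniformly, and choose an independent uniformly random orthonormal frame $(e_k)$. We allow the method to submit up to $p$ rounds at once, with different matrices. Such a batch is called a *stage*.

**Theorem 5.2** Let $m\ge64$, $0<\eta<1$, $n\ge10^5p^2m^5/\eta^2$ and $s=\lceil\log_2(640pm^3/\eta)\rceil$. Consider any randomized method that uses $T\le(L-1)/s$ stages. There are a problem (18) and a rule for giving $\eta$-accurate answers such that, with probability at least $3/4$, the method fails to return a $1/60$-solution.

*Proof.* Consider first an ideal run, in which stage $k$ is answered exactly for the problem with only links $1,\dots,ks$. We show that these answers are $\eta$-accurate for the full problem with high probability.

Fix a round of stage $k$, and put $j_0=(k-1)s$ and $j=ks$. Its weights and right-hand sides depend only on the random choices of the method, on $i_1,\dots,i_{j_0}$, and on $e_1,\dots,e_{j_0+1}$. Condition on these.

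Let $M$ be the coefficient matrix of the truncated problem. Put $S=\sum_{i\ge1}w_i$, $a=w_0+\alpha S>0$ and $\kappa_h=L^2w_{i_h}$. Then

$$
aI\preceq M\preceq161L^3a\,I .
$$

Define $\Theta=\prod_{h=j_0+1}^{j}(\kappa_h/a)$. Let $\vartheta$ be the norm of the orthogonal projection onto $\operatorname{span}\{e_h:h\ge j_0+2\}$, restricted to the span of the right-hand sides. The factors of $\Theta$ are independent, and each has mean at most $L^2/(m\alpha)\le1/2$. The remaining $e_h$ are uniform in a space of dimension at least $n-L$. Hence

$$
\mathbb E\,\Theta\le2^{-s},\qquad\mathbb E\,\vartheta^2\le pL/(n-L). \tag{19}
$$

Suppose that $q'$ is orthogonal to all $e_h$ with $h\ge j_0+2$. Let $\xi_h$ be the coordinates of $M^{-1}q'$. Then $\xi_h=0$ for $h\ge j+2$. Reading $\kappa_{j+1}$ as $0$, we also have

$$
(a+\kappa_{h-1}+\kappa_h)\xi_h=\kappa_{h-1}\xi_{h-1}+\kappa_h\xi_{h+1},\qquad j_0+2\le h\le j+1 .
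$$

Backward induction gives $\xi_h=\theta_h\xi_{h-1}$, where $\theta_{j+2}=0$ and

$$
0\le\theta_h=\frac{\kappa_{h-1}}{a+\kappa_{h-1}+\kappa_h(1-\theta_{h+1})}\le\min\Big\{1,\frac{\kappa_{h-1}}a\Big\}.
$$

So $|\xi_{j+1}|\le\Theta|q'|/a$.

Any $q$ in the span of the right-hand sides is the sum of such a $q'$, with $|q'|\le|q|$, and a vector of length at most $\vartheta|q|$. The projection of $x=M^{-1}q$ onto $\operatorname{span}\{e_h:h>j\}$ therefore has length at most

$$
(\Theta+\vartheta)|q|/a\le161L^3(\Theta+\vartheta)|x|. \tag{20}
$$

Let $Z_i$ be the part of $Q_i$ that comes from links beyond $j$. It is supported on that last span, and $|Z_i|\le4L^2$. Let $\Pi$ be the orthogonal projection onto the span of the returned solutions, and set

$$
\tilde Q_i=Q_i-(Z_i\Pi+\Pi Z_i-\Pi Z_i\Pi).
$$

This symmetric matrix agrees with $Q_i-Z_i$ on the solutions. So the ideal answer is exact for the $\tilde Q_i$. By (20),

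$$
|\tilde Q_i-Q_i|\le1932L^5(\Theta+\vartheta)\le16m^2(\Theta+\vartheta)\,\alpha .
$$

Since $Q_i\succeq\alpha I$, the answer is $\eta$-accurate whenever $\Theta$ and $\vartheta$ are at most $\eta/(32m^2)$. By (19), Markov's inequality and $LT\le m$, this holds for all of the at most $pT$ rounds with probability at least $0.9$.

The output $x$ of the ideal run depends on the frame only through $e_1,\dots,e_L$. So the probability that both $|x|^2<8L$ and $|e_{L+1}^Tx|>1/10$ is at most $800L/(n-L)<0.05$.

Finally, use the rule that gives the ideal answer whenever it is $\eta$-accurate, and the exact answer otherwise. By Lemma 5.1, the method fails with probability at least $0.85$. Averaging gives a fixed problem with the stated property. ∎

## Conclusion

Under A1 and A2, convex quadratic minimax problems can be solved to accuracy $\varepsilon$ in $\tilde O(m^{1/3})$ rounds of linear systems. For $\varepsilon\le1/60$ and sufficiently large $n$, this is optimal in the model of Definition 2.1 up to powers of $\log(m/\varepsilon)$. Optimality holds for deterministic methods with exact rounds, and for randomized methods with polynomially small errors. The lower bounds cover SQP, QP-free and interior point methods alike, provided that they access the Hessians as in that model.

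The constants have not been optimized, and no numerical performance is claimed. We have not determined the exact logarithmic factors, the complexity of randomized methods with exact rounds, or the effect of negative weights. The upper bound uses the quadratic term in (4), and it remains open whether the exponent $1/3$ extends to general second-order cone constraints.
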